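# Selecting the Best Optimizing System without Gradients: The Price of Not Knowing the Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si, Tang and Zheng study fixed-budget selection among $K$ systems, each judged by the maximum of an unknown concave function. When every sample includes a stochastic gradient, their probability of false selection decays with an exponent that is quadratic in the gaps between systems. We show that this guarantee cannot be extended to noisy function values. No procedure guarantees an exponent proportional to the squared gap, whatever the constant and the burn-in. This holds for two systems with one decision variable, a known Lipschitz bound and Gaussian noise.

We then determine what can be guaranteed. Let $R$ be any nondecreasing function of the gaps, capped at one. For continuous concave responses on the $d$-dimensional ball with Gaussian noise of variance $\sigma^2$, the largest multiple of $R$ that can be guaranteed as an exponent is $1/(\sigma^2d^2\Gamma(R))$, up to absolute constants. Here $\Gamma(R)$ is an explicit sum over scales. Finally, for well-conditioned responses with maximizers away from the boundary, a quadratic exponent is attainable exactly when the modulus of continuity $\omega$ of the Hessian satisfies $\int_0^1\omega(\rho)^2\,d\rho/\rho<\infty$. All results concern the limit of a large budget.

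## 1 Introduction

Competing systems often have to be tuned before they can be fairly compared. Si, Tang and Zheng (2022) call the resulting problem *selecting the best optimizing system* (SBOS). Their sequential elimination algorithm, SEO, runs stochastic gradient ascent within each system and repeatedly discards the worse half of the systems. With gaps $\Delta_2\le\dots\le\Delta_K$ and a large budget $T$, its probability of false selection (PFS) decays at least as fast as
$$
\exp\Big(-\frac{c\,T}{H_2\log K}\Big),\qquad H_2=\max_{i\ge2}\frac{i}{\Delta_i^2},\tag{1}
$$
where $c$ depends on the noise and the domains. This is the form of the guarantee in ordinary ranking and selection, and it requires no knowledge of the gaps.

The proof of (1) uses an unbiased gradient with every sample. In some natural applications there is none.

- *Dosage.* A trial returns one noisy outcome at one dose. The dosage experiment of Si et al. uses finite differences of independent observations for this reason.
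- *Field experiments on prices.* A seller observes revenue at the posted price and cannot replay the same customers at another price.

We ask whether some other procedure achieves (1) from function values alone, perhaps with a worse constant and a longer burn-in. The answer is no.

The obstacle is already visible when a response appears to be $-x^2$. Its maximum could instead be of order $t>0$ because of a small tilt on an interval of length $\sqrt t$ around the origin. Samples much closer to the origin barely see the tilt, and samples farther away miss it. Each order of magnitude of $t$ therefore needs its own share of the budget. A gradient at the origin would test all these tilts at once.

### 1.1 Main Contributions

First, we prove a lower bound in the form of a Kraft inequality: the exponents promised at different scales, suitably weighted, have a bounded sum (Theorem 2). It excludes (1) for every $K\ge2$, every dimension and every Lipschitz bound. It also excludes any gradient-free inner method whose error is sub-Gaussian at all accuracies at once.

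Second, we show that this inequality is the only obstruction. Every monotone gap-dependent guarantee with a finite sum is attainable after scaling (Theorem 1). On the unit ball with Gaussian noise, and with a Lipschitz bound that is absent or at least $12d$, the two theorems match up to absolute constants. For example, over instances with all gaps at least $\varepsilon$, the best guarantee proportional to $1/H_2$ (with gaps capped at one) has order
$$
\frac1{\sigma^2d^2\,H_2\log(2/\varepsilon)}\qquad\text{for every }K\ge2.
$$
The number of scales replaces $\log K$, and it multiplies the cost of the dimension.

Third, we find how much smoothness restores (1). For well-conditioned responses with maximizers away from the boundary, the exact condition is square-Dini continuity of the Hessian (Theorem 3).

### 1.2 Connections to Related Literature

In ordinary fixed-budget selection, Audibert et al. (2010) and Karnin et al. (2013) obtain (1), and Carpentier and Locatelli (2016) show that $\log K$ is necessary. Goldberger (2026) studies further limits in that model. We use the change of measure of Carpentier and Locatelli, in which many alternatives compete for one budget. Their alternatives alter different systems. Ours also alter different regions of the same system, which produces an unbounded loss even when $K=2$. Wang et al. (2025) and Dorn et al. (2025) study selection among optimized systems at a prescribed tolerance.

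The closest work on the inner layer is in bandit convex optimization. Bubeck and Eldan (2018) introduced exploratory distributions for convex functions, and Lattimore (2020) obtained an information ratio of order $d^4$ up to logarithms. Bakhtiari et al. (2025) proved a lower bound of order $d^2$ for that ratio, and Bakhtiari et al. (2026) obtained the corresponding regret $d^{3/2}\sqrt T$, both up to logarithms. A factor $d^2$ at a single accuracy is thus to be expected. Our subject is how the costs of different accuracies add up. For this we need an exploratory distribution with no logarithmic loss, and hard instances that are nearly invisible at both larger and smaller scales. The idea of hiding an optimum in a random direction by a cone-like change to a paraboloid follows Bakhtiari et al. (2025).

Carpentier et al. (2026) give a rate-optimal derivative-free method in one dimension. Our result concerns a different requirement, a tail bound that holds at all accuracies at once. Devroye et al. (2016) drew the analogous distinction for estimating a heavy-tailed mean.

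**Notations.** We write $[K]=\{1,\dots,K\}$, $a_+=\max(a,0)$, and $|x|$ for the Euclidean norm. The vector $\delta\vee t$ has entries $\max(\delta_i,t)$. The map $\Pi_r$ is projection onto the centered ball of radius $r$. From here on, $c$ and $C$ are positive absolute constants unless a subscript indicates otherwise.

## 2 Setting

### 2.1 Sampling without Gradients

System $i\in[K]$ has a known convex body $\mathcal X_i\subset\mathbb R^d$, an unknown response $f_i$, and optimizing performance $v_i=\max_{\mathcal X_i}f_i$.

**Assumption 1.** Each $f_i$ is continuous and concave. A sample at $(i,x)$ returns only $f_i(x)+\xi$. Given the past and the choice $(i,x)$, the noise satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

A *Gaussian ball instance* is the special case in which every $\mathcal X_i$ is the unit ball and the noises are independent $\mathcal N(0,\sigma^2)$. Our lower bounds use only these instances.

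A procedure specifies, for each $T$, a possibly randomized adaptive rule that takes at most $T$ samples and selects a system. On an instance with a unique best system, its *exponent* is
$$
\liminf_{T\to\infty}-\frac1T\log\mathrm{PFS}.
$$
An upper limit on this quantity applies however long the burn-in is.

### 2.2 Gap-Dependent Guarantees

For the analysis, label the systems so that $v_1>v_2\ge\dots\ge v_K$. We cap the gaps at one, writing $\Delta_i=\min(v_1-v_i,1)$ and $\Delta=(\Delta_2,\dots,\Delta_K)$. We use capped gaps in $H_2$ as well, which only weakens (1).

A *guarantee* is a nonnegative, coordinatewise nondecreasing function $R$ on sorted vectors in $(0,1]^{K-1}$. A procedure *attains* $R$ on a class if its exponent is at least $R(\Delta)$ on every instance of the class with a unique best system.

For a sorted vector $\delta=(\delta_2,\dots,\delta_K)\in[0,1]^{K-1}$, let $N_\delta(t)$ count its entries that are at most $t$. The *cost* of $R$ is
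$$
\Gamma(R)=\sup_\delta\ \sum_{k\ge0}4^k\,N_\delta(2^{-k})\,R(\delta\vee2^{-k}).\tag{2}
$$
One can read $\delta$ as the gaps that the data appear to show. At scale $t$, there are $N_\delta(t)$ apparent challengers, and checking each of them takes a share of the budget proportional to $R(\delta\vee t)/t^2$.

## 3 Algorithm and Analysis for Concave Responses

### 3.1 Algorithm for SBOS without Gradients

The inner layer estimates one maximum to a given accuracy. Fix smooth concave functions $g_1,g_2,\dots$ on $\mathbb R^d$ that are uniformly dense among the continuous concave functions on $\mathcal X$, with $\sup_{\mathcal X}|g_j|\le j$. Smoothed minima of affine functions give such a sequence, after copies of the zero function are inserted.

Algorithm 1 pairs online regression with exploration, as in Foster et al. (2021). It chooses points by Blackwell's (1956) approachability rule.

**Algorithm 1: Estimating a maximum from $n$ samples to accuracy $\varepsilon$**

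1. Set $\eta=\varepsilon/(1200d)$, $J=\lceil n^{1/20}\rceil$ and $\lambda=n^{-1/2}$.
2. For $t=1,\dots,n$:
   - Let $\phi_t$ be the average of $g_1,\dots,g_J$ with weights proportional to $\exp\big(\lambda\sum_{s<t}(y_s-\phi_s(x_s))g_j(x_s)\big)$. Put $V_t=\max_{\mathcal X}\phi_t$.
   - Put $r_{t,j}(x)=\eta^2\mathbf 1\{|\max_{\mathcal X}g_j-V_t|>\varepsilon/2\}-(g_j(x)-\phi_t(x))^2$ and $D_{t,j}=\sum_{s<t}r_{s,j}(x_s)$.
   - Sample at a minimizer $x_t\in\mathcal X$ of $\sum_j(D_{t,j})_+r_{t,j}(x)$, and observe $y_t$.
3. Return a median of $V_1,\dots,V_n$. If $n=0$, return $0$.

The outer layer is elimination by phases, in the manner of Even-Dar et al. (2006). It maintains upper bounds $b_i$ on the gaps and spends what the guarantee would demand if those bounds were exact.

**Algorithm 2: Elimination for a prescribed guarantee $R$**

1. Set $\mathcal A_0=[K]$ and $b_i=1$ for all $i$.
2. For $k=0,1,\dots,T$, while $|\mathcal A_k|\ge2$:
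   - Form $B_k$ by deleting from $b$ the entry of one member of $\mathcal A_k$ and sorting the rest.
   - For each $i\in\mathcal A_k$, obtain $\hat v_i$ from Algorithm 1 with accuracy $2^{-k}/4$ and $n_k=\lfloor4^kR(B_k)T/(10\Gamma(R))\rfloor$ new samples.
   - Set $\mathcal A_{k+1}=\{i\in\mathcal A_k:\hat v_i>\max_{j\in\mathcal A_k}\hat v_j-2^{-k}/2\}$, and set $b_i=2^{-k}$ for its members.
3. Select any surviving system.

### 3.2 Algorithm Performance Guarantee: Theory and Analysis

**Proposition 1.** *Under Assumption 1, for every fixed response with maximum $v$ and every $\varepsilon>0$, Algorithm 1 run at accuracy $\varepsilon$ satisfies*
$$
\limsup_{n\to\infty}\frac1n\log\mathbb P(|\hat v-v|\ge\varepsilon)\le-\frac{c\,\varepsilon^2}{\sigma^2d^2},
$$
*uniformly over the permitted noise laws.*

Unlike the estimator in Proposition 1 of Si et al., this one takes $\varepsilon$ as an input. Corollary 2 shows that this cannot be avoided.

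**Theorem 1.** *Let $K\ge2$, $d\ge1$, and let $R$ be a guarantee with $0<\Gamma(R)<\infty$. Under Assumption 1, Algorithm 2 uses at most $T$ samples and attains*
$$
\frac{c\,R}{\sigma^2d^2\,\Gamma(R)}.
$$

**Remark:** The algorithm needs neither $\sigma$ nor a Lipschitz bound. Its purpose is to establish attainability. We claim no computational efficiency and no useful bound on its burn-in.

The converse is our main result.

**Theorem 2.** *Let $K\ge2$, $d\ge1$ and $M>0$. Suppose that a procedure, which may know $M$ and $\sigma$, attains $R$ on the Gaussian ball instances with $M$-Lipschitz responses. Then, for every sorted $\delta\in[0,1]^{K-1}$,*
$$
\sum_{k\ge0:\ 2^{-k}\le M/(12d)}4^k\,N_\delta(2^{-k})\,R(\delta\vee2^{-k})\ \le\ \frac C{\sigma^2d^2}.\tag{3}
$$
*In particular, $\Gamma(R)\le C/(\sigma^2d^2)$ if $M\ge12d$.*

The proofs are in Appendices A.1 and A.2. Since $\Gamma$ is homogeneous, the largest attainable multiple of $R$ has order $1/(\sigma^2d^2\Gamma(R))$ when $M\ge12d$ or no Lipschitz bound is imposed.

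**Remark:** The instances in Theorem 2 satisfy Assumption 1 of Si et al., with sample paths $f_i(x)+\xi$. The only change is that the gradient is withheld.

## 4 Algorithm and Analysis for Smooth Responses

### 4.1 Algorithm for Smooth Responses

Let $\omega:[0,\infty)\to[0,1]$ be known, concave and nondecreasing, with $\omega(0)=0$ and $\omega>0$ elsewhere.

**Assumption 2.** Each domain is the unit ball. Each response is $C^2$, has its maximizer in the ball of radius $1/2$, and satisfies
$$
I\preceq-\nabla^2f_i\preceq3I,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|_{\rm op}\le\omega(|x-y|).
$$

For $k\ge1$, put $\rho_k=2^{-k}$, $\omega_k=\omega(\rho_k)$ and $\ell_k=\rho_k\omega_k$. The sum $\Omega=\sum_k\omega_k^2$ is finite exactly when $\int_0^1\omega(\rho)^2\,d\rho/\rho$ is. In that case we use a clipped version of the method of Kiefer and Wolfowitz (1952).

**Algorithm 3: Estimating a smooth maximum from $n$ samples**

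1. Set $x=0$, $A=\max(7\sqrt d,1/\omega_1)$ and $n_k=\lfloor n\omega_k^2/(12d\Omega)\rfloor$.
2. For $k=1,2,\dots$, while $n_k\ge1$, repeat three times:
   - Sample each point $x\pm\rho_ke_j$, $j\in[d]$, $n_k$ times. Form the central-difference gradient estimate $G$.
   - Set $x\leftarrow\Pi_{1/2}\big(x+\Pi_{2A\ell_k}(G/2)\big)$.
3. Return the average of $\lfloor n/2\rfloor$ new samples at $x$.

For the outer layer we keep that of SEO. There are $L=\lfloor\log_2K\rfloor$ phases. In a phase with $a$ survivors, each receives $\lfloor T/(La)\rfloor$ samples, and the $\lfloor a/2\rfloor$ systems with the largest estimates continue.

### 4.2 Performance Guarantee for Smooth Responses

**Theorem 3.** *Let $K\ge2$ and $d\ge1$.*

1. *If $\int_0^1\omega(\rho)^2\,d\rho/\rho<\infty$, the procedure above attains $c_{d,\omega}/(\sigma^2H_2\log K)$ under Assumptions 1 and 2.*
2. *If the integral diverges, no procedure attains any positive multiple of $1/H_2$ on the Gaussian ball instances satisfying Assumption 2.*

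The proof is in Appendix A.3. Any Hölder modulus suffices for (1), while a modulus of order $1/\sqrt{\log(1/\rho)}$ does not.

## 5 Applications

### 5.1 Guarantees in terms of $H_2$

Let $w:(0,1]\to[0,\infty)$ be such that $t^2w(t)$ is nondecreasing and not identically zero. Define
$$
R_w(\Delta)=\min_{i\ge2}\frac{\Delta_i^2\,w(\Delta_i)}i,\qquad W=\sum_{k\ge0}w(2^{-k}).
$$

**Corollary 1.** *Fix $K\ge2$, $d\ge1$ and $M>0$. Some positive multiple of $R_w$ is attainable on the $M$-Lipschitz Gaussian ball instances if and only if $W<\infty$. If $M\ge12d$, the supremum of the attainable multiples lies between $c/(\sigma^2d^2W)$ and $C/(\sigma^2d^2W)$.*

*Proof.* If $N=N_\delta(t)\ge1$, the entry of $\delta\vee t$ with index $N+1$ equals $t$. Hence $R_w(\delta\vee t)\le t^2w(t)/(N+1)$, and $\Gamma(R_w)\le W$. For $\delta=0$, the $k$th term of (3) is $(1-1/K)w(2^{-k})$. Apply Theorems 1 and 2. ∎

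Taking $w\equiv1$ rules out (1). For two systems, an exponent of order $\Delta_2^2/\log(e/\Delta_2)$ is still impossible, whereas one of order $\Delta_2^2/\log^2(e/\Delta_2)$ is attainable. Taking $w(t)=\mathbf 1\{t\ge\varepsilon\}$ gives the formula in Section 1.1.

### 5.2 Gradient-free methods for the inner layer

Si et al. remark that their analysis accepts any inner method with the convergence guarantee of stochastic gradient ascent. No gradient-free method has that guarantee on Lipschitz concave responses.

**Corollary 2.** *Fix $d\ge1$ and $M,\alpha>0$, with Gaussian noise. No estimator from $n$ adaptive function evaluations satisfies*
$$
\limsup_{n\to\infty}\frac1n\log\mathbb P(|\hat v-\max f|\ge\varepsilon)\le-\alpha\varepsilon^2
$$
*for all $\varepsilon\in(0,1]$ and all $M$-Lipschitz concave $f$ on the unit ball. The same holds for the optimization error $\max f-f(\hat x)$ of a recommended point.*

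*Proof.* Giving such an estimator half the budget on each of two systems would attain $\alpha\Delta_2^2/8$, contrary to Corollary 1. An optimizer yields such an estimator, with a smaller $\alpha$, by spending half the samples at its recommended point. ∎

### 5.3 Optimal dosage

The dosage experiment of Si et al. uses quadratic curves with comparable curvatures and an interior optimum. After rescaling and a change of sign, these fall under Theorem 3(1), so a guarantee of the form (1) is available without gradients. If the curves are known only to be concave and Lipschitz, no design of the trial provides one.

## 6 Conclusion

With stochastic gradients, one sampling scheme protects against errors of all sizes. With function values alone and general concave responses, each size must be paid for separately, and the cost (2) accounts for these payments up to absolute constants. Two questions remain open here: the sharp constants, and whether an efficient procedure can reach these exponents after a burn-in polynomial in the dimension.

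## Appendix A: Proofs of Statements

### A.1 Proofs of Proposition 1 and Theorem 1

**Lemma 1.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body, let $f$ be smooth and concave on $\mathbb R^d$, and let $\eta>0$. There is a probability measure $\mu$ on $\mathcal X$ such that every smooth concave $g$ with $\int(g-f)^2d\mu\le\eta^2$ satisfies $|\max_{\mathcal X}g-\max_{\mathcal X}f|\le600\,d\eta$.*

*Proof.* Change signs so that $f$ and $g$ are convex. Translate so that $0\in\mathcal X$ and $f(0)=\min_{\mathcal X}f=0$. Put $\theta=8\eta$.

*Step 1: the measure.* Let $S$ have density $3(1-s)^2$ on $[0,1]$. Given $\Phi\in C(\mathcal X)$, let $X_1,\dots,X_4$ be independent of each other and of $S$, with density $p\propto e^{-\Phi/\theta}$ on $\mathcal X$. Define
$$
(\Psi\Phi)(x)=\mathbb Ef\big(S(x+X_2+X_3+X_4)/4\big).
$$
The map $\Psi$ is continuous on $C(\mathcal X)$. Its range lies in the compact convex set of functions bounded by $\sup_{\mathcal X}|f|$ with Lipschitz constant at most $\sup_{\mathcal X}|\nabla f|$. Schauder's theorem gives a fixed point $\Phi$, and the formula shows that $\Phi$ is smooth and convex.

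Put $Y=S(X_1+\dots+X_4)/4\in\mathcal X$. Let $\mu$ be the equal mixture of the law of $Y$ and the point mass at $0$. For $h=g-f$, the hypothesis gives $|h(0)|\le\sqrt2\eta$ and $\|h(Y)\|_2\le\sqrt2\eta\le\theta/5$. The first bound gives $\min_{\mathcal X}g\le\sqrt2\eta$. It remains to bound $\gamma\ge0$ when $g(z)=-\gamma$ for some $z\in\mathcal X\setminus\{0\}$.

*Step 2: boundary terms.* Convexity gives $0\le f(Y)\le\langle\nabla f(Y),Y\rangle$. Symmetry in the $X_j$ gives
$$
\mathbb E\langle\nabla f(Y),Y\rangle=4\,\mathbb E\langle\nabla\Phi(X_1),X_1\rangle.
$$
Let $\mathbf n$ be the outer normal of $\mathcal X$. Since $0,z\in\mathcal X$, we have $\langle z,\mathbf n\rangle_+\le\langle x,\mathbf n\rangle$ at boundary points $x$. By the divergence theorem,
$$
0\le\int_{\partial\mathcal X}p\langle z,\mathbf n\rangle_+\le\int_{\partial\mathcal X}p\langle x,\mathbf n\rangle=d-\frac{\mathbb E\langle\nabla\Phi(X_1),X_1\rangle}\theta\le d.\tag{4}
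$$
Also $\int_{\partial\mathcal X}p\langle z,\mathbf n\rangle=-\mathbb E\langle\nabla\Phi(X_1),z\rangle/\theta$. Hence
$$
\mathbb E\langle\nabla f(Y),Y\rangle\le4d\theta,\qquad\mathbb E\langle\nabla\Phi(X_1),z\rangle\ge-d\theta.\tag{5}
$$

*Step 3: derivatives along $z$.* The density $p$ is unimodal on lines parallel to $z$. Decomposing it into superlevel sets on each line represents it as a mixture of uniform laws on segments. Write the length of the random segment as $L|z|$. The mixing measure is $L|z|\,d\lambda\,dy$, where $\lambda$ is the level and $y\in z^\perp$ indexes the line. The maximum of a unimodal density along a line equals its total decrease. Therefore, using (4),
$$
\begin{aligned}
\tau:=\mathbb E\frac1L&=|z|\int_{z^\perp}\max_sp(y+sz)\,dy\\
&=\int_{\mathcal X}\langle-\nabla p,z\rangle_++\int_{\partial\mathcal X}p\langle z,\mathbf n\rangle_+
\le\frac{\mathbb E\langle\nabla\Phi(X_1),z\rangle_+}\theta+d.
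\end{aligned}\tag{6}
$$

We next use an argument of Bobkov et al. (2014) for sums of three variables. Given the segments of $X_2,X_3,X_4$, their sum is a fixed vector plus $Uz$, where $U$ is a sum of independent uniform variables on $[0,L_j]$. Let $q$ be the density of $U$. By Brunn's theorem for plane sections of a three-dimensional box, $\sqrt q$ is concave on its support. At the endpoints it vanishes and has slopes $\pm(2L_2L_3L_4)^{-1/2}$. Thus
$$
\int\frac{(q')^2}q\le\frac{2(L_2+L_3+L_4)}{L_2L_3L_4},
$$
and the right side has mean $6\tau^2$. Integration by parts and Cauchy–Schwarz give, for every smooth $H$,
$$
|\mathbb E\langle\nabla H(X_2+X_3+X_4),z\rangle|\le\sqrt6\,\tau\,\|H(X_2+X_3+X_4)\|_2.\tag{7}
$$

*Step 4: tangent planes.* Write $\mathbb E_x$ for expectation given $X_1=x$, and put $m(x)=(\mathbb E_xh(Y)^2)^{1/2}$. Apply (7) given $S$, with $H(y)=h(S(x+y)/4)$. This yields
$$
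|\mathbb E_xS\langle\nabla h(Y),z\rangle|\le10\,\tau\,m(x).
$$
Integration by parts in $S$ gives
$$
\mathbb E_xS\big(h(Y)-\langle\nabla h(Y),Y\rangle\big)=\mathbb E_x\,h(Y)\Big(3S-\frac{2S^2}{1-S}\Big).
$$
The last factor has $L^2$ norm at most $3/\sqrt{10}+2\sqrt{3/5}<3$.

By convexity, $g(Y)+\langle\nabla g(Y),z-Y\rangle\le-\gamma$. Multiply by $S$ and take $\mathbb E_x$. We have $\mathbb ES=1/4$ and $\mathbb E_xS\nabla f(Y)=4\nabla\Phi(x)$, and both $f(Y)$ and $\langle\nabla f(Y),Y\rangle$ are nonnegative. Hence
$$
4\langle\nabla\Phi(x),z\rangle+\gamma/4\le\mathbb E_x\langle\nabla f(Y),Y\rangle+(3+10\tau)\,m(x).
$$
The right side is nonnegative. Let $\beta$ be the mean, under $p$, of the positive part of the left side. By (6), $\tau\le\beta/(4\theta)+d$. By (5) and $\mathbb Em(X_1)\le\theta/5$,
$$
\beta\le4d\theta+(3+10\tau)\theta/5\le\beta/2+7d\theta.
$$
So $\beta\le14d\theta$. By (5) again, $\beta\ge\gamma/4-4d\theta$. Therefore $\gamma\le72d\theta=576\,d\eta$. ∎

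**Proof of Proposition 1.** Apply Lemma 1 to $\phi_t$. The resulting measure gives every $r_{t,j}$ a nonpositive mean, so $\sum_j(D_{t,j})_+r_{t,j}(x_t)\le0$. Since $(a+b)_+^2\le(a_++b)^2$, the sum $\sum_j(D_{t,j})_+^2$ grows by at most $J(\eta^2+4J^2)^2$ per step. Hence
$$
D_{n+1,j}\le\sqrt{nJ}\,(\eta^2+4J^2)=o(n).\tag{8}
$$
All $o(n)$ terms in this proof are deterministic.

Fix $j$ with $\sup_{\mathcal X}|g_j-f|\le\eta/4$, and take $n$ large enough that $j\le J$. Put $h_t=g_j(x_t)-\phi_t(x_t)$ and $Q=\sum_th_t^2$. If $|\hat v-v|\ge\varepsilon$, at least half the $V_t$ are more than $\varepsilon/2$ from $\max_{\mathcal X}g_j$. Then (8) gives
$$
Q\ge n\eta^2/2-o(n).\tag{9}
$$

Let $e_t=y_t-\phi_t(x_t)$. By Hoeffding's lemma, the logarithm of the total weight increases at step $t$ by at most $\lambda e_t\phi_t(x_t)+\lambda^2J^2e_t^2/2$. Comparing the total weight with the weight of $g_j$ gives
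$$
\sum_te_th_t\le\frac{\log J}\lambda+\frac{\lambda J^2}2\sum_te_t^2.
$$
Since $|e_t|\le|\xi_t|+\sup_{\mathcal X}|f|+J$, the right side is $o(n)$ on the event $\sum_t\xi_t^2\le n^{5/4}$. The complement of this event has probability at most $2^{n/2}e^{-n^{5/4}/(4\sigma^2)}$, because $\mathbb Ee^{\xi_t^2/(4\sigma^2)}\le\sqrt2$ conditionally on the past. This is superexponentially small.

On the other hand,
$$
e_th_t\ge h_t^2+\xi_th_t-\eta|h_t|/4\ge h_t^2/2+\xi_th_t-\eta^2/32.
$$
Outside the small event, (9) therefore implies, for large $n$,
$$
Z:=-\sum_t\xi_th_t-Q/4\ \ge\ Q/4-n\eta^2/32-o(n)\ \ge\ n\eta^2/16.
$$
Each $h_t$ is determined before $\xi_t$ is drawn, so $\mathbb Ee^{Z/(2\sigma^2)}\le1$. The last event has probability at most $e^{-n\eta^2/(32\sigma^2)}$. Substituting $\eta=\varepsilon/(1200d)$ completes the proof. ∎

**Proof of Theorem 1.** *Budget.* Let $m$ be the last stage that is run, and put $\delta=B_m$. The term $k=0$ of (2) gives $KR(B_0)\le2\Gamma(R)$. For $1\le k\le m$,
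$$
B_k=\delta\vee2^{-(k-1)},\qquad|\mathcal A_k|\le2(|\mathcal A_k|-1)\le2N_\delta(2^{-(k-1)}).
$$
Thus $\sum_k|\mathcal A_k|4^kR(B_k)\le2\Gamma(R)+8\Gamma(R)$, and at most $T$ samples are used on every run.

*Error.* Assume $R(\Delta)>0$, as otherwise there is nothing to prove. Call stage $k$ good if all its estimates have error below $2^{-k}/4$. A good stage that starts with system 1 retains it and removes every system with gap at least $2^{-k}$.

If all stages before $k$ are good, then $1\in\mathcal A_k$ and $B_k\ge\Delta$ coordinatewise. Hence
$$
n_k\ge\lfloor4^kR(\Delta)T/(10\Gamma(R))\rfloor.
$$
By Proposition 1 with $\varepsilon=2^{-k}/4$, the conditional probability that stage $k$ is not good has exponent at least $cR(\Delta)/(\sigma^2d^2\Gamma(R))$.

The selection is correct if all stages are good up to the first $k$ with $2^{-k}\le\Delta_2$. The number of these stages does not depend on $T$, so a union bound finishes the proof. ∎

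### A.2 Proof of Theorem 2

The first lemma adds up the samples needed to exclude different alternatives.

**Lemma 2.** *Fix a procedure and a Gaussian ball instance $f_1,\dots,f_K$, with ties allowed. For finitely many $k$, let $a_k>0$, and let $h_{k,u}$ be functions depending measurably on a random parameter $u$, with*
$$
\sum_ka_k\,\mathbb E_uh_{k,u}(x)^2\le1\qquad\text{for all }|x|\le1.
$$
*Let $I_k\subset[K]$. Suppose that, for every $i\in I_k$ and every $u$, replacing $f_i$ by $f_i+h_{k,u}$ gives an instance with unique best system $i$ on which the exponent is at least $R_k\ge0$. Then*
$$
\sum_ka_k(|I_k|-1)R_k\le1/\sigma^2.
$$

*Proof.* Let $P$ be the law of the run on the reference instance, and let $P_{i,k,u}$ be its law on an alternative. Some system $i_0$ is a most likely selection under $P$ for infinitely many $T$. Restrict to these $T$. Every $i\ne i_0$ is then rejected with $P$-probability at least $1/2$. Under $P_{i,k,u}$, rejecting $i$ is a false selection. The data-processing inequality gives
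$$
\mathrm{KL}(P\,\|\,P_{i,k,u})\ge\tfrac12\log(1/\mathrm{PFS}_{i,k,u})-\log2.
$$
By Fatou's lemma, $\liminf_TT^{-1}\mathbb E_u\mathrm{KL}(P\|P_{i,k,u})\ge R_k/2$ for $i\in I_k\setminus\{i_0\}$.

If $(i_t,x_t)$ is the $t$th query, the chain rule gives
$$
\mathrm{KL}(P\,\|\,P_{i,k,u})=\frac1{2\sigma^2}\,\mathbb E_P\sum_{t:\,i_t=i}h_{k,u}(x_t)^2.
$$
Therefore $\sum_k\sum_{i\in I_k}a_k\mathbb E_u\mathrm{KL}(P\|P_{i,k,u})\le T/(2\sigma^2)$. Combining the two bounds proves the lemma. ∎

The second lemma lowers the minimum of a paraboloid by one. At any fixed point, the change has root mean square $O(1/d)$, and it fades both near the origin and far from it.

**Lemma 3.** *For unit vectors $u\in\mathbb R^d$, there are convex functions $g_u(x)=|x|^2+h_u(x)$ on $\mathbb R^d$ such that:*

1. *$g_u(\sqrt d\,u)\le-1$;*
2. *at every $x$, $g_u$ has a subgradient of norm at most $4|x|+2$;*
3. *for uniformly distributed $u$, $\ \mathbb E_uh_u(x)^2\le Cd^{-2}\min(|x|^2,|x|^{-2})$.*

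*Proof.* Put $z=\sqrt d\,u$, $a=1/(2\sqrt d)$ and $\mathcal P=\{p:|p-z|\ge\sqrt d+a\}$. Define
$$
h_u(x)=\max_{p\in\mathcal P}\big(a^2\mathbf 1\{|p|\le3\}-|p-x|^2\big).
$$
The maximum is attained by upper semicontinuity. Since $|x|^2-|p-x|^2$ is affine in $x$, the function $g_u$ is convex. Property 1 follows from $g_u(z)\le d+a^2-(\sqrt d+a)^2=-1$.

Let $r=|x|$, and let $D=(\sqrt d+a-|x-z|)_+$ be the distance from $x$ to $\mathcal P$. Then $D\le a+r$ and
$$
-D^2\le h_u(x)\le a^2-D^2.\tag{10}
$$
A maximizer $p$ has $|p-x|\le a+D$, so $|p|\le2r+1$. The vector $2p$ is a subgradient of $g_u$ at $x$, which proves property 2.

For property 3, note that $h_u(0)=0$. For $r>0$, put $Z=\langle x,z\rangle/r$. This is $\sqrt d$ times a coordinate of a uniform unit vector, so its even moments are at most those of $\mathcal N(0,1)$.

Suppose first that $r\le1$. A nearest point of $\mathcal P$ has norm at most $r+D\le3$, so $h_u(x)=a^2-D^2$. Moreover,
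$$
|D-a|\le\big||x-z|-\sqrt d\big|\le\frac{|r^2-2rZ|}{\sqrt d}\le\frac{r(1+2|Z|)}{\sqrt d}.
$$
Thus $|h_u(x)|\le|D-a|(2a+|D-a|)\le Cr(1+Z^2)/d$, as required.

For $r>1$, we use
$$
D\le\frac{\big((\sqrt d+a)^2-|x-z|^2\big)_+}{\sqrt d}\le\frac{(2+2rZ-r^2)_+}{\sqrt d}.
$$
If $1<r<4$, then (10) gives $|h_u(x)|\le C(1+Z^2)/d$. If $r\ge4$, every $p$ with $|p|\le3$ has $|p-x|\ge1>a$, so $-D^2\le h_u(x)\le0$. In this case
$$
h_u(x)^2\le D^4\le\frac{16r^4Z^4}{d^2}\mathbf 1\{Z\ge r/4\}\le\frac{CZ^{10}}{d^2r^2}.
$$
Taking expectations proves property 3. ∎

**Proof of Theorem 2.** Fix $\delta$, and put $\delta_1=0$ and $\kappa=M/6$. The reference instance is $f_i(x)=-\kappa|x|^2-\delta_i$. Take finitely many indices $k\ge0$ with $t_k=2^{-k}\le M/(12d)$. Put $s_k=\sqrt{2t_k/\kappa}\le1/\sqrt d$ and
$$
h_{k,u}(x)=-2t_k\,h_u(x/s_k).
$$
Then $f_i(x)+h_{k,u}(x)=-2t_kg_u(x/s_k)-\delta_i$ is concave. By Lemma 3, its Lipschitz constant on the unit ball is at most $4\kappa+2\kappa s_k\le M$. Its value at the feasible point $s_k\sqrt d\,u$ is at least $2t_k-\delta_i$.

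Let $I_k=\{i\in[K]:\delta_i\le t_k\}$, so that $|I_k|-1=N_\delta(t_k)$. Perturbing a system $i\in I_k$ raises its maximum to at least $t_k$. Every other system $j$ then trails by at least $\delta_j+t_k$. Since $\delta_1\vee t_k=\delta_i\vee t_k=t_k$, the new sorted vector of capped gaps dominates $\delta\vee t_k$. The exponent on this alternative is therefore at least $R_k=R(\delta\vee t_k)$.

The $s_k$ belong to a geometric sequence, so Lemma 3 gives, for every $x$,
$$
\sum_k4^k\,\mathbb E_uh_{k,u}(x)^2\le\frac C{d^2}\sum_k\min\Big(\frac{|x|^2}{s_k^2},\frac{s_k^2}{|x|^2}\Big)\le\frac{C'}{d^2},
$$
with $C'$ absolute. Apply Lemma 2 with $a_k=4^kd^2/C'$, and let the finite set of indices increase. This proves (3). ∎

### A.3 Proof of Theorem 3

Concavity and monotonicity of $\omega$ give $\ell_k/4\le\ell_{k+1}\le\ell_k/2$.

*Part 1.* Stage $k$ of Algorithm 3 uses $6dn_k$ samples, so all stages together use at most $n/2$. By Taylor's formula, each coordinate of $G$ has bias at most $\ell_k/2$. Its noise is sub-Gaussian with variance proxy $\sigma^2/(2n_k\rho_k^2)$.

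Call a step good if $|G-\nabla f(x)|\le\sqrt d\,\ell_k$. A step fails to be good with conditional probability at most $2d\exp(-n_k\rho_k^2\ell_k^2/(4\sigma^2))$. For fixed $k$, the exponent of this bound in $n$ is
$$
\ell_k^4/(48\,d\,\Omega\,\sigma^2).\tag{11}
$$

Let $x^*$ be the maximizer. Initially $|x-x^*|\le1/2\le A\ell_1$. The map $x\mapsto x+\nabla f(x)/2$ fixes $x^*$ and is $\frac12$-Lipschitz. If $|x-x^*|\le A\ell_k$ and the step is good, then
$$
|x+G/2-x^*|\le\tfrac12|x-x^*|+\tfrac12\sqrt d\,\ell_k\le A\ell_k.
$$
In particular $|G/2|\le2A\ell_k$, so the step is not clipped. The outer projection does not increase the distance to $x^*$. After three good steps, that distance is at most $(A+7\sqrt d)\ell_k/8\le A\ell_{k+1}$.

Suppose all steps before stage $k$ are good. Because of clipping, the remaining steps move $x$ by at most $\sum_{j\ge k}6A\ell_j\le12A\ell_k$, whatever the noise. The final point is then within $13A\ell_k$ of $x^*$, and $v-f(x)\le254A^2\ell_k^2$.

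Given $\varepsilon>0$, choose the first $k$ with $254A^2\ell_k^2\le\varepsilon/2$. For large $n$, all earlier stages are run, and each has $\ell_j^4\ge\varepsilon^2/(508A^2)^2$. By (11) and the sub-Gaussian bound for the final average,
$$
\limsup_{n\to\infty}\frac1n\log\mathbb P(|\hat v-v|\ge\varepsilon)\le-c_{d,\omega}\,\varepsilon^2/\sigma^2\qquad\text{for every }\varepsilon>0.\tag{12}
$$

If system 1 is removed in a phase with $a$ survivors, some retained system has index $i\ge\lfloor a/2\rfloor+1>a/2$. The estimate of system 1 or of system $i$ then has error at least $\Delta_i/2$. By (12), this event has exponent at least
$$
\frac{c_{d,\omega}\Delta_i^2}{4\sigma^2La}\ge\frac{c_{d,\omega}}{8\sigma^2LH_2}.
$$
A union bound over the finitely many systems and phases proves part 1.

*Part 2.* We use a local tilt of the kind in Polyak and Tsybakov (1990), at every scale. Fix a smooth function $\psi$ supported on $[-1,1]$, with $\psi(0)=0$, $\psi'(0)=b>0$ and $|\psi'|,|\psi''|,|\psi'''|\le1/2$. Let every reference response be $-|x|^2$, and put
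$$
h_k(x)=\rho_k\ell_k\,\psi(x_1/\rho_k),
$$
where $x_1$ is the first coordinate of $x$.

We have $\|\nabla^2h_k\|_{\rm op}\le1/2$. By concavity and monotonicity of $\omega$,
$$
\|\nabla^2h_k(x)-\nabla^2h_k(y)\|_{\rm op}\le\omega_k\min(1,|x-y|/\rho_k)\le\omega(|x-y|).
$$
Along the first axis, $-|x|^2+h_k(x)$ vanishes at the origin, has slope $b\ell_k$ there, and has second derivative at least $-3$. Its maximum is therefore at least $b^2\ell_k^2/6$. The maximizer lies on that axis within distance $\rho_k\le1/2$ of the origin. So the perturbed response satisfies Assumption 2.

Suppose a procedure attains $\alpha/H_2$ for some $\alpha>0$. When any one system is perturbed by $h_k$, its exponent is at least $R_k=\alpha b^4\ell_k^4/(36K)$. With $a_k=(\rho_k\ell_k)^{-2}$,
$$
\sum_ka_kh_k(x)^2\le\sum_{k:\ \rho_k\ge|x_1|}\frac{x_1^2}{4\rho_k^2}\le1.
$$
Apply Lemma 2 with $I_k=[K]$ to each finite set of indices. Since $a_k\ell_k^4=\omega_k^2$, we obtain
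$$
\frac{\alpha b^4(K-1)}{36K}\sum_{k\ge1}\omega_k^2\le\frac1{\sigma^2}.
$$
This contradicts the divergence of $\int_0^1\omega(\rho)^2\,d\rho/\rho$. ∎
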